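# Learnable Backtracking Does Not Suffice: The Price of Forks in Chain-of-Thought Learning under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz and Shashua (2025) state that reasoning can be learnt efficiently from successful chains of thought ("golden paths") and a validator, provided that a weak step generator and a backtracker are each efficiently learnable. We show that this is false if Learning Parity with Noise (LPN) is hard at noise rate $n^{-\alpha}$ for some $\alpha\in(0,1)$. Our counterexample defeats every polynomial-time learner, although its steps are single bits and its teacher chooses uniformly among the correct steps.

We then determine how much of the claim survives. Suppose that the backtracker is learnable from $d$ labelled examples, and that every solution passes through at most $b$ *forks*, points with more than one correct next step. For binary steps, the uniform teacher, constant $b$ and accuracy, and chains of length $d^{o(1)}$, we give a polynomial-time learner that uses $d^{\,b+1+o(1)}$ golden paths. Under the LPN assumption, some class of this kind forces every polynomial-time learner to use $d^{\,\alpha(b+1)-o(1)}$. If the assumption holds for all $\alpha<1$, the optimal exponent is therefore exactly $b+1$. For general steps, the two original conditions suffice when $b$ is constant and the teacher gives every correct step inverse-polynomial probability.

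## 1 Introduction

A written solution shows that certain steps work. It does not show which other steps would have failed. Shalev-Shwartz and Shashua (2025), henceforth SS, propose to recover this missing information by exploration. Their *diligent learner* leaves a golden path, tries to finish the solution, and turns its failures into training examples for a backtracker. Their Theorem 1 states that two conditions suffice for efficient Chain-of-Thought (CoT) learning. One must be able to learn a generator that proposes a correct step with constant probability, and to PAC learn where an incorrect chain went wrong. Beresnev et al. (2026) have since implemented the approach.

The running example of SS illustrates a difficulty. The task is to prove that $a^2+b^2=6c^2$ has no solution in coprime positive integers. The golden path works modulo 3, and working modulo 2 is a dead end. But working modulo 8 also succeeds, since the left side lies in $\{1,2,5\}$ and the right side in $\{0,6\}$. The choice of modulus is thus a *fork*. A student who tries 8 and cannot finish receives the same feedback as a student who tries 2, and records a correct step as a mistake. We ask whether a better algorithm can avoid such false labels, and at what cost.

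Our first contribution is a lower bound. Assuming that low-noise LPN is hard, we construct a class that satisfies both conditions and that no polynomial-time algorithm learns. The learner may query the validator freely, during training and at test time. In this class each additional fork multiplies the required number of golden paths by a polynomial factor.

Our second contribution is an algorithm that pays one such factor per fork, on every class that satisfies the conditions and has a fair teacher. For binary steps, short chains and the uniform teacher, its exponent matches the lower bound as $\alpha\to1$.

**Earlier work.** Malach (2023) and Joshi et al. (2025) prove CoT learnability for a single deterministic teacher. The closest hardness result is due to Joshi et al. (2026), who show that traces from several correct teachers can be cryptographically hard to learn from. Their learner predicts a binary answer without a validator, and they do not assume a learnable backtracker. The closest positive result is due to Balcan et al. (2026). They amplify a weak generator using an online-learnt verifier, given either an expert who locates the first error or all correct traces of each training problem. Our lower bound shows that, for efficient learners, one random trace per problem and a validator cannot in general replace this feedback.

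Golowich et al. (2024) used LPN to separate exploration from regression in reinforcement learning. Cryptographic lower bounds on the sample size of efficient learners go back to Decatur et al. (2000). We credit individual techniques where we use them.

## 2 Forks and teachers: A model of learning from golden paths

A *task* $f$ assigns to each problem $x$ a nonempty set $f(x)\subseteq\Sigma^T$ of *valid* chains, where $\Sigma$ is the set of steps. Classes of tasks are indexed by $n$. The lengths of problems and steps, and $T$, are polynomial in $n$.

A prefix is *correct* if it extends to a valid chain. For $u\in\Sigma^{\le T}$, let $\beta_f(x,u)$ be the length of the longest correct prefix of $u$. The two conditions of SS are as follows.

- **(G)** For a constant $\gamma>0$, the next step is efficiently $\gamma$-GPAC learnable. That is, take any distribution of pairs (problem with a correct prefix, correct next step) in which all correct next steps have positive conditional probability. From samples, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, one finds with probability $1-\delta$ an efficient sampler that is $\gamma$-*correct* on a $1-\epsilon$ fraction of the prefixes. This means that it outputs a correct step with probability at least $\gamma$.
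- **(B)** The functions $\beta_f$ are efficiently PAC learnable under every distribution. We write $d$ for the number of examples this learner uses to reach error $1/4$ with probability $3/4$.

SS define $\beta$ on incorrect chains, with a length limit exceeding the length of any valid chain. Appending a junk step to $c\in\Sigma^T$ gives an incorrect chain with label $\beta_f(x,c)$. Our algorithm uses (B) only on $\Sigma^T$, so their version suffices for it. Our hard class satisfies both versions.

A *teacher* draws a valid chain step by step. A *CoT learner* receives $m$ independent golden paths $(x,c)$, with $x\sim D$ and $c$ drawn by the teacher. It must then output a valid chain for a fresh $x\sim D$. At any time it may ask the *validator* whether $c'\in f(x')$, for any $x'$ and $c'$.

**Definition 1.** A *fork* is a correct prefix with at least two correct next steps. The pair $(f,D)$ *has at most $b$ forks* if, for every $x$ in the support of $D$, every valid chain passes through at most $b$ forks. We may assume $b\le T$.

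**Definition 2.** A teacher is *$\kappa$-fair* if it always gives each correct next step probability at least $\kappa$. The *uniform teacher* chooses uniformly among the correct next steps. For binary steps it is $1/2$-fair.

Some fairness is needed, for an elementary reason.

**Example 1.** Let $\varphi$ be an injective one-way function and $w\in\{0,1\}^n$ a random secret. The valid chains for $x$ are $(\star,w)$, and $(z,\star)$ when $\varphi(z)=x$. Draw $x=\varphi(z)$ for uniform $z$. The only unknown is the point $w$, so (B) holds. Condition (G) holds with $\gamma=1$: output $\star$, except after $\star$, where one outputs $w$ if it has been seen. Suppose the teacher starts with $\star$ with probability $\kappa$. A learner that has not seen $w$ must guess it or invert $\varphi$. Its success probability in polynomial time is thus at most $m\kappa+\mathrm{negl}(n)$.

This example can be blamed on a teacher who hides a solution. The uniform teacher is not open to that objection, since its behaviour is determined by the learnable function $\beta_f$.

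## 3 How many golden paths does efficient learning need?

**Assumption $\mathrm{LPN}_\alpha$.** Let $s\in\mathbb F_2^n$ be uniform. Independent samples $(r,\langle r,s\rangle+e)$, with $r$ uniform and $e\sim\mathrm{Bernoulli}(n^{-\alpha})$, are indistinguishable from uniform samples in polynomial time. The *subexponential* version says that, for some $c>0$, algorithms running in time $2^{n^c}$ have advantage at most $2^{-n^c}$.

LPN was introduced to cryptography by Blum et al. (1993). Noise rates around $n^{-1/2}$ underlie the cryptosystem of Alekhnovich (2003).

**Theorem 1.** *Fix $\alpha\in(0,1)$ and assume $\mathrm{LPN}_\alpha$. Let $1\le b(n)\le n^{\alpha/7}$ be polynomial-time computable. There is a class with binary steps and $T=O(b^3\log^2n)$, and a distribution over pairs $(f,D)$ with at most $b$ forks, such that:*

1. *(G) holds with $\gamma=1/2$, and (B) holds with $d=\Theta(n)$.*
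2. *Every polynomial-time CoT learner that receives $m$ golden paths from the uniform teacher succeeds with probability at most*
$$(m+1)\rho^{\,b+1}+\mathrm{negl}(n),\qquad\text{where }\rho=O\big((b\log n)^6\,n^{-\alpha}\big).$$

**Theorem 2.** *Suppose that (B) holds, that $(f,D)$ has at most $b$ forks, and that the teacher is $\kappa$-fair, with $b$ and $\kappa$ known. Let $\epsilon,\delta\in(0,1/2)$. In each of the following cases there is a CoT learner that, with probability $1-\delta$ over training, solves a $1-\epsilon$ fraction of the problems.*

1. *If $|\Sigma|=A\ge2$, it runs in time $\mathrm{poly}(m,n)$ and its number of golden paths is*
$$m=\frac{d^{\,b+1}}{\epsilon}\left(\frac{AT}{\kappa}\log\frac d{\epsilon\delta}\right)^{O(b+1)}.$$
2. *If $\Sigma$ is arbitrary and (G) holds, it runs in time $\big(n/(\kappa^b\epsilon\delta)\big)^{O(b+1)}$.*

**Corollary 1.** *If $\mathrm{LPN}_\alpha$ holds for some $\alpha\in(0,1)$, then (G) and (B) do not imply efficient CoT learnability, even for the uniform teacher. Under the subexponential version, some class satisfying (G) and (B) requires time $2^{n^{\Omega(1)}}$.*

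**Corollary 2.** *Consider classes satisfying (B), with binary steps, $T=d^{o(1)}$, the uniform teacher, and constant $b\ge1$, $\epsilon$ and $\delta$. Polynomial-time learning is always possible from $d^{\,b+1+o(1)}$ golden paths. If $\mathrm{LPN}_\alpha$ holds for every $\alpha<1$, no smaller exponent suffices for all such classes.*

Corollary 1 is proved at the end of Appendix A. For Corollary 2, the upper bound is Theorem 2. For the lower bound, Theorem 1 shows that constant success probability requires $m\ge n^{\alpha(b+1)-o(1)}$.

**Remark 1.** The value $\gamma=1/2$ in Theorem 1 cannot be raised. Suppose (G) holds with a constant $\gamma>1/2$. The teacher reaches each correct prefix with probability at least $\kappa^b$. Training to error $\epsilon\kappa^b/T$ at each depth therefore gives a sampler that, on a $1-\epsilon$ fraction of problems, is $\gamma$-correct at every correct prefix.

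At each step draw $O(\log T)$ samples, enough that most are correct with probability $1-1/(2T)$. Take the strict majority step if there is one, and a fresh sample otherwise. When most samples are correct, a majority step is correct, and one exists unless the prefix is a fork. A run thus succeeds with probability at least $2^{-b-1}$, and we repeat until the validator accepts. The total cost is $\mathrm{poly}(n,(2/\kappa)^b,1/\epsilon)$, in which the exponent of $n$ does not depend on $b$.

## 4 Why golden paths do *not* teach backtracking

**False labels.** The inductive step in Section 5.1 of SS labels a candidate step as incorrect when the search below it fails, and then invokes (B). The search also fails below a small fraction of correct candidates. The labels are therefore noisy, whereas (B) assumes exact labels. Our construction makes this noise unavoidable. It concerns training, and does not contradict their analysis of search with an accurate generator and backtracker.

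**Dead ends as equations.** Each incorrect step will supply linear equations in a secret $s$, so exact labels allow Gaussian elimination. The steps that the teacher did not take are mostly incorrect, but a few are correct and supply random equations. Golden paths therefore present an LPN instance.

**Preventing tests.** The learner could try to remove the noise by flipping a step and asking the validator. To prevent this, a flipped step will demand a password that the golden path did not reveal. Passwords are selected by the digits of a checksum, as in the one-time signatures of Lamport (1979). Following Angluin and Kharitonov (1995), we also sign the problems, so that queries on altered problems reveal nothing.

### 4.1 The class

Let $L=(b+1)\lceil\log_2^2n\rceil$, let $q$ be a prime in $(bL,2bL]$, and let $T=(b+1)bL$. For a bit string $u$ of length at most $bL$, define the checksum
$$\mathrm{cs}(u)=\Big(\sum_i u_i\,i^{\,j}\bmod q\Big)_{j=0}^{b-1}\in\mathbb F_q^b .$$
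Any $b$ columns of this Vandermonde system are linearly independent. Hence, for strings of equal length,
$$\mathrm{cs}(u)=\mathrm{cs}(u')\ \text{ and }\ \mathrm{dist}(u,u')\le b\quad\Longrightarrow\quad u=u', \tag{1}$$
where dist is Hamming distance.

**Tables.** A *table* has one *lock* for each $\sigma=(k,j,a)\in[b+1]\times[b]\times\mathbb F_q$. A lock consists of a *tag* $z_\sigma\in\mathbb F_q^b$ and $L$ *cells*. A cell is a pair $(R,y)\in\mathbb F_2^{L\times n}\times\mathbb F_2^L$. Under a secret $s$, it *forbids* the bit $v$ if
$$y=Rs+v\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. A cell forbids at most one bit. It is *open* if it forbids neither. A table has $N=(b+1)bqL$ cells.

**Chains.** A chain consists of blocks $u_1,\dots,u_{b+1}$, each made of $b$ words of $L$ bits. It is read as follows.

- Block 1 has *address* $a^1=0\in\mathbb F_q^b$, and block $k+1$ has address $a^{k+1}=\mathrm{cs}(u_k)$.
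- Word $j$ of block $k$ is *submitted* to lock $(k,j,a^k_j)$, which the chain then *visits*. The word's $i$-th bit is illegal if the lock's $i$-th cell forbids it.
- A block *exits* if each of its words has checksum equal to the tag of its lock. After the first exit no locks are visited, and only the step 0 is legal.

Addresses and exits can be computed without $s$.

**Tasks.** LPN yields a one-way function. By Rompel (1990), it therefore yields a signature scheme that is existentially unforgeable under chosen-message attack. A task is specified by $s$ and a verification key $vk$. A problem is *authentic* if it consists of a table, the key $vk$, and a signature of that table which verifies under $vk$.

For an authentic problem, a chain is valid if it has no illegal step. For any other problem, every chain is valid. A legal next step always exists, so for an authentic problem a prefix is correct exactly when it has no illegal step.

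**Lemma 1.** *The class satisfies (G) with $\gamma=1/2$. Moreover, $\beta_f$ is learnable online in polynomial time with at most $n+1$ mistakes.*

**Proof.** A fair coin is a $1/2$-correct generator.

The online learner predicts $|u|$ until its first mistake. That mistake occurs on an authentic problem, and so reveals $vk$. From then on the learner recognises other problems and predicts $|u|$ on them.

It also keeps a subspace $W\subseteq\{(r,\langle r,s\rangle):r\in\mathbb F_2^n\}$, initially zero. On an authentic problem it flags every 1 after an exit. It flags a bit $v$ checked by a cell $(R,y)$ if all rows of $(R\mid y+v\mathbf 1)$ lie in $W$. It predicts the number of steps before the first flag, or $|u|$ if there is none.

Every flagged step is illegal. After a mistake, therefore, step $\beta_f(x,u)+1$ is forbidden by its cell and was not flagged. The learner adds the corresponding rows to $W$. This increases $\dim W$, which can happen at most $n$ times. ∎

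An efficient online learner with mistake bound $B$ gives an efficient PAC learner using $O((B+\log(1/\delta))/\epsilon)$ examples (Littlestone, 1989). This proves part 1 of Theorem 1.

### 4.2 The distribution

Choose $s$ uniformly and generate the signature keys. Put
$$\tau=n^{-\alpha},\qquad \theta=\frac{1-(1-\tau)^L}{1-2^{-L}},\qquad \eta=\frac{2\theta}{1+\theta}\le4L\tau,\qquad \rho=N\eta .$$
Then $\rho\le8(b+1)b^2L^3\tau=O((b\log n)^6n^{-\alpha})$.

To draw a *raw table*, give each lock a uniform *password* $p_\sigma\in\{0,1\}^L$ and the tag $z_\sigma=\mathrm{cs}(p_\sigma)$. Independently mark each cell as *taken* with probability $\eta/2$, *skipped* with probability $\eta/2$, and *closed* otherwise. Every $R$ is uniform. In taken and skipped cells, $y$ is uniform. If the $i$-th cell of $\sigma$ is closed, set
$$y=Rs+(1+p_{\sigma,i})\mathbf 1,$$
so that it allows only the password bit. Passwords and marks are not written in the table.

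The *marked chain* submits to each lock it visits the password, with the taken positions flipped. After an exit it continues with zeros.

A raw table is *regular* if at most $b$ of its cells are taken or skipped, and all of those are open. By a union bound,
$$\Pr[\text{not regular}]\le\rho^{\,b+1}+N2^{1-L}. \tag{2}$$

To sample from $D$, draw a raw table conditioned on regularity, and sign it. Forks occur exactly at open cells, and a chain meets each cell at most once. So $(f,D)$ has at most $b$ forks. Given the table and its passwords, each open cell is taken or skipped according to an independent fair coin. Hence **the marked chain is distributed exactly as the uniform teacher's golden path**.

Appendix A proves that this distribution is hard.

## 5 The Recursive Learner: Paying one factor of $d$ per fork

A PAC learner that uses $M$ examples tolerates label noise of rate $1/(4M)$, because it will probably see no false label (compare Kearns and Li, 1993). We therefore train a *helper* that finds the alternative solutions responsible for false labels. The helper must be about $d$ times more accurate than the solver it serves.

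This is not circular, because the helper is needed only next to a step that we can already complete to a valid chain. If the helper's starting step is correct too, it lies below a fork, and one fewer fork remains. Fairness ensures that the teacher supplies examples there. Within each level of this recursion we work backwards along the chain, as do Bagnell et al. (2003), Xi et al. (2024) and SS.

To treat both parts of Theorem 2 together, give every prefix an efficiently computable ordered *list* of $A$ candidate steps. Lists may depend on $x$, which we omit from the notation. A prefix is *listed* if each of its steps belongs to the list at that point. Let $\mathrm{pad}(u)$ be the completion of $u$ that always takes the first candidate.

We assume that, for some $\lambda>0$, every $x$ in the support and every correct listed prefix $va$, the golden path $c$ satisfies
$$\Pr[c\text{ is listed}\mid x]\ge\lambda,\qquad \Pr[c\text{ is listed and extends }va\mid x,\ c\text{ extends }v]\ge\lambda. \tag{3}$$
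If every list is all of $\Sigma$, this holds with $\lambda=\kappa$.

A *solver* maps a prefix either to a completion that the validator has accepted, or to "fail". In the first case it *solves* the prefix. A *region* $E$ is a set of listed prefixes that is closed under listed extension. It has *order* $r$ if, for $x$ in the support, each valid chain through any $u\in E$ has at most $r$ forks of length at least $|u|$. Define
$$\mathrm{err}(S,E)=\Pr_{(x,c)}\big[c\text{ is listed, and }S\text{ fails on some prefix of }c\text{ in }E\big].$$

We use (B) through the next lemma, proved in Appendix B.

**Lemma 2.** *Assume (B). Let $\xi,\delta\in(0,1/2)$ and $M(\xi)=\lceil C(d/\xi)\log^2(d/\xi)\rceil$, for a large absolute constant $C$. Let $P$ be a distribution of labelled chains whose label differs from $\beta_f$ with probability at most $1/(4M(\xi))$. From $O(M(\xi)\log(1/\delta))$ samples one can efficiently find a hypothesis that, with probability $1-\delta$, disagrees with the labels of $P$ with probability at most $\xi$.*

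### 5.1 The learning process

The procedure $\mathrm{Train}(E,r,\epsilon)$ receives a region of order $r$. It sets
$$\xi=\frac{\epsilon}{AT},\qquad \epsilon'=\frac{\lambda}{4T\,M(\xi)},$$
and builds a solver $S_t$ for each prefix length $t$. The solver $S_T$ just calls the validator. For $t=T-1,\dots,0$ it does the following.

1. **Train a helper.** Let $E_{t+1}$ consist of the listed prefixes $va$, and their listed extensions, such that $v\in E$ has length $t$ and $S_{t+1}$ solves $va'$ for some candidate $a'\ne a$. If $r\ge1$, let $H_{t+1}=\mathrm{Train}(E_{t+1},r-1,\epsilon')$. If $r=0$, let $H_{t+1}$ always fail.

2. **Define the side search.** The *probes* of a prefix $u$ of length $t$ are the $A$ chains $\mathrm{pad}(ua)$, for $a$ in the list of $u$. The procedure $\mathrm{Side}_t(u)$ runs $H_j$ on the length-$j$ prefix of each probe, for every $j>t$. It returns any valid chain found.

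3. **Fit a backtracker.** Call a golden path $c$ *clean at $t$* if it is listed, $c_{\le t}\in E$, $S_j$ solves $c_{\le j}$ for all $j>t$, and $\mathrm{Side}_t(c_{\le t})$ fails. Define a distribution $P_t$ by drawing a golden path $c$.
   - If $c$ is clean, output a uniformly chosen probe of $c_{\le t}$, labelled by the length of its common prefix with $c$.
   - Otherwise, output $c$ with label $T$.

   Apply Lemma 2 to fresh samples of $P_t$ to obtain $h_t$.

4. **Define the solver.** $S_t(u)$ first runs $\mathrm{Side}_t(u)$. If this fails, it picks a candidate $a$ maximising $h_t(\mathrm{pad}(ua))$ and runs $S_{t+1}(ua)$.

The output is the solver $S(u)=S_{|u|}(u)$.

**Lemma 3.** *If every $h_t$ has error at most $\xi$ on $P_t$, then $\mathrm{err}(S,E)\le\epsilon$.*

**Proof.** Let $c$ be counted by $\mathrm{err}(S,E)$, and let $c_{\le t}$ be its longest unsolved prefix in $E$. Then $t<T$, all longer prefixes are solved, and $\mathrm{Side}_t(c_{\le t})$ fails. So $c$ is clean at $t$.

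The probe through $c_{t+1}$ has label at least $t+1$, and probes through other steps have label $t$. If $h_t$ predicted all these labels, $S_t$ would choose $c_{t+1}$ and succeed. Hence $h_t$ errs on one of the $A$ probes. For each $t$ this event has probability at most $A\xi$. Summing over $t$ gives $AT\xi=\epsilon$. ∎

**Lemma 4.** *If $r\ge1$, each $E_j$ has order $r-1$. If $r=0$, it contains no correct prefix of a problem in the support. In either case, if $\mathrm{err}(H_j,E_j)\le\epsilon'$ for all $j>t$, then $P_t$ gives a false label with probability at most $1/(4M(\xi))$.*

**Proof.** Suppose a valid chain passes through $va\in E_j$, where $|va|=j$. Some sibling $va'$ is solved, so $v\in E$ is a fork. This proves the first two claims.

A false label can only come from a clean path $c$ and a probe $w\ne c$. Let $j>t$ be the first position at which they differ. The label $j-1$ is true unless $w_{\le j}$ is correct. Since $c$ is clean, $S_j$ solves the sibling $c_{\le j}$, so $w_{\le j}\in E_j$. Since the side search failed, $H_j$ fails on $w_{\le j}$.

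Call a prefix of length $j-1$ *exposed* if it has a correct child in $E_j$ on which $H_j$ fails. We have shown that a false label requires $c_{\le j-1}$ to be exposed for some $j>t$. By (3), from an exposed prefix the teacher enters such a child and remains listed with probability at least $\lambda$. Therefore
$$\lambda\Pr[c_{\le j-1}\text{ is exposed}]\le\mathrm{err}(H_j,E_j)\le\epsilon'.$$
Summing over $j$ gives $T\epsilon'/\lambda=1/(4M(\xi))$. ∎

### 5.2 Proof of Theorem 2

Run $\mathrm{Train}(E,b,\lambda\epsilon)$, where $E$ contains all listed prefixes. The recursion calls Lemma 2 at most $(2T)^{b+1}$ times. Give each call failure probability $\delta/(2T)^{b+1}$.

As long as all earlier calls have succeeded, Lemmas 3 and 4 show that the next call meets its noise requirement. So with probability $1-\delta$ we have $\mathrm{err}(S,E)\le\lambda\epsilon$. By the first inequality in (3), $S$ then solves the empty prefix on a $1-\epsilon$ fraction of the problems.

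**Samples.** Let $X_r$ be the value of $d/\xi$ in calls of order $r$. Then
$$X_b=\frac{dAT}{\lambda\epsilon},\qquad X_{r-1}\le K X_r\log^2X_r,\qquad K=O(dAT^2/\lambda).$$
Since $b\le T$, some $\ell=O((b+1)\log(KX_b))$ satisfies $\log\big(X_b(K\ell^2)^b\big)\le\ell$. By induction, $X_r\le X_b(K\ell^2)^{b-r}$. The total number of golden paths is therefore at most
$$m=\frac{d^{\,b+1}}\epsilon\left(\frac{AT}\lambda\log\frac d{\epsilon\delta}\right)^{O(b+1)}. \tag{4}$$

**Time.** A solver of order $r$ calls solvers of order $r-1$ at most $AT^2$ times. It thus makes $(AT)^{O(r+1)}$ evaluations of lists, hypotheses and the validator. Testing membership in $E_j$ takes one membership test in $E$ and $A$ solver runs. The total time is $\mathrm{poly}(m,n)$. Taking $\lambda=\kappa$ proves part 1.

**General steps.** At each depth, use (G) to train a sampler with error $e^{-\gamma A}$ and failure probability $\delta/T$. Fix $A$ independent random seeds, and let the list of a prefix consist of the sampler's outputs on these seeds. At a prefix where the sampler is $\gamma$-correct, the list misses every correct step with probability at most $e^{-\gamma A}$.

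Call $x$ *served* if each of its correct proper prefixes has a correct candidate. Every valid chain has teacher probability at least $\kappa^b$. This has two consequences.

- On served problems, (3) holds with $\lambda=\kappa^b$, because every correct listed prefix has a valid listed completion.
- If the samplers meet their guarantees, the expected mass of unserved problems is at most $2Te^{-\gamma A}/\kappa^b$.

Let $m$ be given by (4) with $\lambda=\kappa^b$. As $\gamma$ is constant, some $A=O\big((b+1)\log(n/(\kappa^b\epsilon\delta))\big)$ makes this expectation at most $\epsilon\delta^2/m$. By Markov's inequality, with probability $1-\delta$ the unserved mass is at most $\epsilon\delta/m$. Except with a further probability $\delta$, the run of Train then coincides with a run on $D$ conditioned on being served.

The resulting error is at most $2\epsilon$, with probability at least $1-4\delta$. Both $m$ and $e^{\gamma A}$ are $(n/(\kappa^b\epsilon\delta))^{O(b+1)}$. Rescaling $\epsilon$ and $\delta$ proves part 2. ∎

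## 6 Discussion

Condition (B) describes learning from exact labels, and golden paths with a validator need not supply such labels. Our results measure the cost of producing them. In the setting of Corollary 2, and under its assumption, the worst-case cost is a factor of $d^{1+o(1)}$ per fork.

The hard class becomes easy with step-level supervision. Given an oracle for $\beta_f$, a learner flips steps of golden paths, identifies closed cells, and recovers $s$ from $O(n)$ problems. Strengthening (B) to efficient online learnability does not help, by Lemma 1.

The construction is artificial, and it does not predict how the diligent learner behaves on natural data. Two questions remain open: whether the lower bound follows from constant-noise LPN or from one-way functions alone, and what the exact exponent is when steps come from a learnt generator.

## Appendix A: The Locked Tables Are Hard to Learn

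We prove part 2 of Theorem 1. Throughout, $n$ is sufficiently large.

### A.1 Simulating the validator

Fix a table with marked chain $g$. The locks that $g$ visits are *known*. For the test problem, whose marked chain is withheld, no lock is known. A chain *breaks* a lock if that lock is unknown and the chain submits to it a word within distance $b$ of its password.

For each block $k$ in which $g$ visits locks, define a *shortcut*. It consists of the first $k-1$ blocks of $g$, then the passwords of the locks that $g$ visits in block $k$, and then zeros. The test problem has no shortcuts. Shortcuts visit only known locks.

**Lemma 5.** *For an authentic problem with a regular table, a chain that breaks no lock is valid if and only if it is a shortcut.*

**Proof.** Passwords are legal and a block of passwords exits, so shortcuts are valid.

Conversely, let $c$ be valid and break no lock. Its submitted words differ from the passwords only at open cells, and the table has at most $b$ of these. So every lock that $c$ visits is known. For the test problem this is impossible.

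Every block before an exit differs from its passwords, and hence uses an open cell. There are $b+1$ blocks, so $c$ exits at some block $k$. Because it visits only known locks, $c$ has the same addresses as $g$ in blocks $1,\dots,k$.

For $i<k$, the $i$-th blocks of $c$ and $g$ are checked by the same cells, so they differ in at most $b$ positions. Their checksums both equal the next address. By (1) these blocks are equal. In block $k$, each word is within distance $b$ of its password and has the same checksum. By (1) it equals the password. The remaining steps are zeros, so $c$ is a shortcut. ∎

### A.2 From LPN samples to cells

**Lemma 6.** *There is an efficient randomised map from $L$ samples to a pair $(R,y)$ with the following properties. Uniform samples give a uniform pair. LPN samples with noise $\tau$ give $(R,Rs+e)$, where $R$ is uniform and, independently, $e$ is zero with probability $1-\theta$ and uniform in $\mathbb F_2^L$ otherwise.*

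**Proof.** Stack the samples as $(R_0,y_0)$. Draw a uniform invertible matrix $G\in\mathbb F_2^{L\times L}$ and output $(GR_0,Gy_0)$. This preserves uniformity.

Suppose that $y_0=R_0s+e_0$. Then $GR_0$ is uniform and independent of $(G,e_0)$. The vector $Ge_0$ is zero with probability $(1-\tau)^L$, and is otherwise uniform among the nonzero vectors. This is the stated mixture, because $\theta(1-2^{-L})=1-(1-\tau)^L$. ∎

### A.3 Proof of Theorem 1

We give the learner the test problem at the start, and count its output as its last query. Let $Q$ bound the number of queries.

**Experiment I.** Draw $m+1$ raw tables, without conditioning, and sign them. Give the learner the marked chains of the first $m$. Answer its queries as follows.

- If the problem is not authentic, accept.
- If it is authentic and its table was not issued, raise an *alarm* and reject.
- Otherwise, use the first issued copy of its table. Accept exactly when the chain is a shortcut, and raise an alarm if it breaks a lock.

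Alarms are not shown to the learner.

Couple this experiment with the real one by letting the real one resample irregular tables. If all tables are regular and distinct, Lemma 5 shows that the two agree until the first alarm. It also shows that a valid answer to the test problem raises an alarm. Two raw tables coincide with probability at most $2^{-L}$. By (2),
$$\Pr[\text{success}]\le\Pr\nolimits_{\mathrm I}[\text{alarm}]+(m+1)\rho^{\,b+1}+O\big((m+1)^2N2^{-L}\big).$$

**Experiment II.** This is Experiment I with every $y$ replaced by a uniform vector.

The marked chains, the answers and the alarms are computed from the tables, the signature keys, the passwords and the set of taken cells. They require neither $s$ nor the set of skipped cells. This allows the following LPN distinguisher.

The distinguisher draws the keys, the passwords and the taken cells itself, and fills the taken cells uniformly. For every other cell, it obtains $(R,y)$ from Lemma 6 and writes $(R,\ y+(1+p_{\sigma,i})\mathbf 1)$. It runs the learner and reports whether an alarm occurred.

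A cell that is not taken should be skipped with probability $(\eta/2)/(1-\eta/2)=\theta$. So LPN samples produce Experiment I, and uniform samples produce Experiment II. The alarm probabilities differ by the distinguisher's advantage, $\mathrm{Adv}_{\mathrm{LPN}}$.

**Alarms in Experiment II.** An authentic problem with an unissued table is a forgery. The experiment can be run with a signing oracle, so this kind of alarm has probability at most the success probability $\mathrm{Adv}_{\mathrm{sig}}$ of an efficient forger.

For the other kind, fix a lock $\sigma$ of one table, and fix all randomness except $p_\sigma$. Whether $\sigma$ is known is decided by earlier blocks, and does not depend on $p_\sigma$. Suppose it is unknown. Then the learner's entire view depends on $p_\sigma$ only through the tag $z_\sigma$.

For each of the $q^b$ tags, the learner submits at most $Q$ words to $\sigma$. Each word is within distance $b$ of at most $(L+1)^b\le q^b$ passwords. Since $q\le n$, the probability of breaking $\sigma$ is at most
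$$Q\,q^{2b}\,2^{-L}\le Q\,2^{-L/2}.$$

There are at most $(m+1)N$ locks. Altogether,
$$\Pr[\text{success}]\le(m+1)\rho^{\,b+1}+\mathrm{Adv}_{\mathrm{LPN}}+\mathrm{Adv}_{\mathrm{sig}}+O\big((m+1)^2NQ\,2^{-L/2}\big). \tag{5}$$
Both reductions have polynomial overhead, and $2^{-L/2}\le n^{-\log_2n}$. For a polynomial-time learner the last three terms are therefore negligible. ∎

**Proof of Corollary 1.** Take $b=\lfloor n^{\alpha/7}\rfloor$. Then $\rho\le1/2$ and $L\ge n^{\alpha/7}$, so (5) is negligible for every polynomial-time learner.

The reduction from signatures to one-way functions has polynomial loss. Subexponential LPN therefore gives subexponentially secure signatures, possibly with a smaller exponent. Under this assumption, for a small enough $c'>0$, every term of (5) tends to zero for learners running in time $2^{n^{c'}}$. ∎

## Appendix B: Technical Lemmas

**Proof of Lemma 2.** We use boosting with a compression bound, as in Freund (1995). Write $M=M(\xi)$ and $J=\lceil8\ln M\rceil$. First suppose that we have $M$ correctly labelled examples, each with initial weight 1.

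In each of $J$ rounds, run the learner from (B) on $d$ examples drawn according to the weights. Repeat, at most $J$ times, until its hypothesis has weighted error at most $1/4$. Then triple the weights of the misclassified examples. All rounds succeed except with probability $J4^{-J}\le1/8$.

The total weight is at most $M(3/2)^J<3^{J/2}$ at the end. So every example is classified correctly by more than half of the hypotheses, and their majority vote fits the sample.

Fix in advance the random seeds of the $J^2$ possible runs of the learner. The vote is determined by $dJ$ sample indices and one choice of seed per round. For each such specification, at least $M-dJ$ examples are independent of the vote. The probability that some specification fits the sample and has error above $\xi/4$ is thus at most
$$M^{dJ}J^Je^{-\xi(M-dJ)/4}\le1/8,$$
when $C$ is large enough.

Now draw the examples from $P$, cutting off any computation that exceeds the time bound in (B). With probability at least $3/4$, no label is false. So with probability at least $1/2$, the vote has error at most $\xi/4+1/(4M)\le\xi/2$ on $P$.

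Repeat the whole procedure $O(\log(1/\delta))$ times, and keep the vote that does best on $O(\log(1/\delta)/\xi)$ fresh samples of $P$. By the multiplicative Chernoff bound, its error is at most $\xi$ with probability $1-\delta$. ∎
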